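# A Short Proof of Strong Convergence of the Inertial Two-subgradient Extragradient Method of Alakoya and Mewomo

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alakoya and Mewomo (2024) proved that a self-adaptive inertial two-subgradient extragradient method converges strongly to the minimum-norm solution of a solvable, monotone and Lipschitz continuous variational inequality in a real Hilbert space. Their feasible set is a sublevel set of a convex function with Lipschitz continuous gradient. On its boundary, the norm of the operator is assumed to be at most a constant multiple of the norm of that gradient. We give a short, self-contained proof of their theorem under the same assumptions on the problem and on the control parameters. The variance identity reduces convergence to a lower bound for a penalized norm of the iterates, and one weak compactness argument gives this bound. The proof needs no preliminary bound on the iterates, no analysis of whether their distance to the solution increases or decreases, and no lemma of Maingé or Saejung–Yotkaew type.

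## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is an operator. The variational inequality problem (VIP) asks for $p\in C$ with

$$\langle Ap,x-p\rangle\ge 0\quad\text{for all }x\in C. \tag{1.1}$$

We write $VI(C,A)$ for the set of solutions.

For monotone and Lipschitz continuous $A$, the extragradient method of Korpelevich (1976) uses two projections onto $C$ in each iteration. Censor et al. (2011) replaced one of them by a projection onto a half-space. When $C=\{x:c(x)\le0\}$ with $c$ convex, Censor et al. (2012) suggested making both projections onto a half-space obtained by linearizing $c$. They left the convergence of this two-subgradient extragradient method open. Weak convergence theorems for variants of it, with smoothness assumptions on $c$ and restrictions on the step sizes, were obtained by He and Wu (2017), Cao and Guo (2020), and Ma and Wang (2022).

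Alakoya and Mewomo (2024) combined the method with inertia, a self-adaptive step size and a vanishing pull towards the origin. Their Theorem 4.6 gives strong convergence to the minimum-norm solution $p$ under Assumption 3.1 below. After deriving the one-step estimates, they show that the iterates $x_n$ are bounded and obtain a recursion containing $\langle p,p-x_{n+1}\rangle$. They then apply a lemma of Saejung and Yotkaew (2012), which is a substitute for the two-case argument of Maingé (2008). To use it, they establish a chain of limits along every subsequence on which $\|x_n-p\|$ asymptotically fails to decrease.

We know of no other proof of their theorem. General results on Halpern's (1967) iteration follow the same plan. For example, Khatibzadeh and Mohebbi (2016, Theorem 2.3) treat strongly quasi-nonexpansive sequences of maps, without inertia, by proving boundedness and then applying the Saejung–Yotkaew lemma. This suggests the following question.

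*Can the theorem be proved without first bounding the iterates and without examining where their distance to the solution fails to decrease?*

We show that it can. Let $\alpha_n$ be the weight of the origin in the $n$th step and let $r_n$ be the extragradient residual. For a suitable $\kappa>0$, consider the penalized norm

$$E_n=\|x_{n+1}\|^2+\kappa\,\frac{r_n^2}{\alpha_n}.$$

Under Assumption 3.1, the proof consists of the two statements

$$\|x_{n+1}-p\|^2\le\Big(1-\frac{\alpha_n}{2}\Big)\|x_n-p\|^2+\alpha_n\big(\|p\|^2-E_n+o(1)\big),\qquad \liminf_{n\to\infty}E_n\ge\|p\|^2 .$$

The first comes from the variance identity. For the second, a bound on $E_n$ along a subsequence supplies both a weak cluster point and a vanishing residual. The cluster point is therefore a solution, so its norm is at least $\|p\|$.

Several ingredients are borrowed. Lemma 2.1 goes back to Minty (1962), and Lemma 2.2 is a form of the multiplier rule of He and Xu (2013). Lemmas 4.1 and 4.2 condense computations of Alakoya and Mewomo (2024), which build on the earlier work cited above. The two-point analogue of the variance identity is used for Halpern's iteration by Khatibzadeh and Mohebbi (2016, inequality (2.4)). Dividing a residual by $\alpha_n$ and moving it into the error term is a device from the literature on split feasibility and fixed point problems, although we cannot name its first use. The last lines of our proof are the usual argument for the sequence lemma of Xu (2002). Our contribution is to combine these devices in $E_n$, so that the boundedness lemma and the Saejung–Yotkaew analysis both become unnecessary. Apart from the textbook facts listed in Section 2, we prove everything that we use.

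Section 2 contains the preliminaries, Section 3 states the method and its assumptions, and Section 4 proves the theorem. Section 5 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. Every bounded sequence in $H$ has a weakly convergent subsequence, and every continuous convex function on $H$ is weakly lower semicontinuous. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies

$$\langle x-P_Dx,\;u-P_Dx\rangle\le0\qquad(x\in H,\ u\in D). \tag{2.1}$$

A differentiable convex function $c:H\to\mathbb R$ with gradient $c'$ satisfies

$$c(y)\ge c(x)+\langle c'(x),y-x\rangle\qquad(x,y\in H). \tag{2.2}$$

For these facts, see Bauschke and Combettes (2017).

If $m=\sum_i t_iv_i$ is a finite convex combination and $p\in H$, then the *variance identity*

$$\|m-p\|^2=\sum_i t_i\|v_i-p\|^2-\sum_i t_i\|v_i-m\|^2 \tag{2.3}$$

holds. To see this, expand $\|(v_i-m)+(m-p)\|^2$ and use $\sum_i t_i(v_i-m)=0$.

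The operator $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$.

**Lemma 2.1** *If $A$ is monotone and continuous, then*

$$VI(C,A)=\{q\in C:\ \langle Au,u-q\rangle\ge0\ \text{ for all }u\in C\}.$$

*In particular, $VI(C,A)$ is closed and convex.*

*Proof* Monotonicity gives the inclusion $\subset$. For the converse, let $x\in C$, take $u=q+t(x-q)$ with $0<t\le1$, divide by $t$ and let $t\to0$. $\square$

**Lemma 2.2** *Let $C=\{x:c(x)\le0\}$ with $c$ convex and continuously differentiable. Let $K>0$ satisfy $\|Ax\|\le K\|c'(x)\|$ on the boundary $\partial C$. Then for each $p\in VI(C,A)$ there is $\eta\in[0,K]$ such that*

$$\langle Ap,p-y\rangle\le\eta\,c(y)\quad\text{for all }y\in H.$$

*Proof* If $Ap=0$, take $\eta=0$. Otherwise (1.1) shows that $p-tAp\notin C$ for all $t>0$, so $p\in\partial C$. Hence $c(p)=0$, $c'(p)\ne0$ and $\eta:=\|Ap\|/\|c'(p)\|\le K$.

Let $e$ and $f$ be the unit vectors in the directions of $Ap$ and $c'(p)$. If $e+f\neq0$, then $\langle e,e+f\rangle=\langle f,e+f\rangle=\frac12\|e+f\|^2>0$. For small $t>0$, the point $x=p-t(e+f)$ then satisfies $c(x)<0$ and $\langle Ap,x-p\rangle<0$, contrary to (1.1). Thus $Ap=-\eta c'(p)$, and (2.2) gives $\langle Ap,p-y\rangle=\eta\langle c'(p),y-p\rangle\le\eta c(y)$. $\square$

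## 3 The Method

The assumptions and the iteration are those of Alakoya and Mewomo (2024).

**Assumption 3.1**

1. $C=\{x\in H:c(x)\le0\}$, where $c:H\to\mathbb R$ is convex and continuously differentiable, and $c'$ is $L_1$-Lipschitz continuous.
2. The operator $A:H\to H$ is monotone and $L_2$-Lipschitz continuous, and $VI(C,A)\neq\emptyset$. For some $K>0$, we have $\|Ax\|\le K\|c'(x)\|$ for all $x\in\partial C$.
3. The parameters satisfy:
   - (a) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\xi_n\ge0$, $\xi_n/\alpha_n\to0$, $\theta>0$ and $\lambda_1>0$;
   - (b) $0<a\le\beta_n\le b<1-\alpha_n$ and $0<\delta<\sqrt{1+K^2}-K$;
   - (c) $\phi_n\ge0$ and $\sum_n\phi_n<\infty$.

**Algorithm 3.2** Take $x_0,x_1\in H$. For $n=1,2,\dots$ perform the following steps.

**Step 1.** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\xi_n$, and put

$$w_n=x_n+\theta_n(x_n-x_{n-1}).$$

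**Step 2.** With $C_n=\{x\in H:c(w_n)+\langle c'(w_n),x-w_n\rangle\le0\}$, put

$$y_n=P_{C_n}(w_n-\lambda_nAw_n),\qquad z_n=P_{C_n}(w_n-\lambda_nAy_n).$$

**Step 3.** Put

$$x_{n+1}=(1-\alpha_n-\beta_n)w_n+\beta_nz_n. \tag{3.1}$$

**Step 4.** Reading the fraction as $+\infty$ when its denominator vanishes, put

$$\lambda_{n+1}=\min\left\{\frac{\delta\|w_n-y_n\|}{\|Aw_n-Ay_n\|+\|c'(w_n)-c'(y_n)\|},\ \lambda_n+\phi_n\right\}. \tag{3.2}$$

**Remark 3.3** By (2.2) we have $C\subset C_n$, so the projections are well defined. For $\delta>0$, the upper bound on $\delta$ is equivalent to $\delta^2+2K\delta<1$. By Lemma 2.1, $VI(C,A)$ has a unique element of least norm.

**Remark 3.4** The original algorithm also has a test that stops it when $y_n$ is recognized as a solution. The convergence theorem concerns infinite runs, so we omit the test. Every infinite run of the original algorithm is a run of Algorithm 3.2.

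## 4 Convergence Analysis

In this section Assumption 3.1 is in force, the sequences are generated by Algorithm 3.2, and $p$ is the element of least norm in $VI(C,A)$. Put

$$r_n=\|w_n-y_n\|,\qquad \delta_n=\delta\lambda_n/\lambda_{n+1}.$$

**Lemma 4.1** *The step sizes $\lambda_n$ are positive and have a positive limit. Hence $\delta_n\to\delta$.*

*Proof* The fraction in (3.2) is at least $\delta/(L_1+L_2)$, so $\lambda_n\ge\min\{\lambda_1,\delta/(L_1+L_2)\}$ by induction. The sequence $\lambda_n+\sum_{k\ge n}\phi_k$ is positive and nonincreasing, and the sum tends to $0$. Thus $\lambda_n$ converges. $\square$

**Lemma 4.2** *For all $n\ge1$ and all $u\in C$,*

$$\|z_n-y_n\|\le\delta_nr_n,\qquad \lambda_nc(y_n)\le\delta_nr_n^2, \tag{4.1}$$

$$\|z_n-u\|^2\le\|w_n-u\|^2-(1-\delta_n^2)r_n^2+2\lambda_n\langle Au,u-y_n\rangle. \tag{4.2}$$

*Proof* Write $w,y,z$ for $w_n,y_n,z_n$. By (3.2), both $\lambda_n\|Aw-Ay\|$ and $\lambda_n\|c'(w)-c'(y)\|$ are at most $\delta_nr_n$. The first part of (4.1) follows because $P_{C_n}$ is nonexpansive. The second follows because (2.2) and $y\in C_n$ give

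$$c(y)\le c(w)+\langle c'(y),y-w\rangle\le\langle c'(y)-c'(w),y-w\rangle.$$

Now apply (2.1) to the projection $z$ with test point $u$, and to the projection $y$ with test point $z$. Written with squared norms, the two inequalities are

$$\begin{aligned}
\|w-z\|^2+\|z-u\|^2-\|w-u\|^2&\le2\lambda_n\langle Ay,u-z\rangle,\\
r_n^2+\|z-y\|^2-\|w-z\|^2&\le2\lambda_n\langle Aw,z-y\rangle.
\end{aligned}$$

Adding them, and then using monotonicity and Young's inequality, we obtain

$$\begin{aligned}
\|z-u\|^2-\|w-u\|^2+r_n^2&\le2\lambda_n\langle Ay,u-y\rangle+2\lambda_n\langle Aw-Ay,z-y\rangle-\|z-y\|^2\\
&\le2\lambda_n\langle Au,u-y\rangle+\lambda_n^2\|Aw-Ay\|^2 .
\end{aligned}$$

The last term is at most $\delta_n^2r_n^2$, which proves (4.2). $\square$

The next lemma is the only place where we use subsequences or weak convergence.

**Lemma 4.3** *Let $\kappa>0$ and $E_n=\|x_{n+1}\|^2+\kappa r_n^2/\alpha_n$. Then $\liminf_{n\to\infty}E_n\ge\|p\|^2$.*

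*Proof* We may assume that $\ell=\liminf_n E_n$ is finite. Let $n$ run through a subsequence along which $E_n\to\ell$. Along it, $x_{n+1}$ is bounded and $r_n^2\le\alpha_nE_n/\kappa\to0$. After thinning the subsequence, we have $x_{n+1}\rightharpoonup q$ with $\|q\|^2\le\ell$.

By (4.1), $z_n-w_n\to0$, and (3.1) can be written as

$$(1-\alpha_n)w_n=x_{n+1}-\beta_n(z_n-w_n).$$

Hence, along the subsequence, $w_n$, $y_n$ and $z_n$ are bounded and converge weakly to $q$. Also $\|z_n-u\|^2-\|w_n-u\|^2\to0$ for each $u\in C$. Since $\lambda_n$ has a positive limit, passing to the limit in (4.1) and (4.2) gives

$$c(q)\le\liminf c(y_n)\le0,\qquad \langle Au,u-q\rangle\ge0\quad\text{for all }u\in C.$$

By Lemma 2.1, $q\in VI(C,A)$. Therefore $\|p\|^2\le\|q\|^2\le\ell$. $\square$

We can now prove Theorem 4.6 of Alakoya and Mewomo (2024).

**Theorem 4.4** *Under Assumption 3.1, every sequence $\{x_n\}$ generated by Algorithm 3.2 converges strongly to the element $p$ of least norm in $VI(C,A)$.*

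*Proof* Lemma 2.2 and (4.1) give $\lambda_n\langle Ap,p-y_n\rangle\le\eta\delta_nr_n^2\le K\delta_nr_n^2$. So (4.2) with $u=p$ yields

$$\|z_n-p\|^2\le\|w_n-p\|^2-(1-\delta_n^2-2K\delta_n)r_n^2. \tag{4.3}$$

Since $\delta_n\to\delta$, $\delta^2+2K\delta<1$ and $\beta_n\ge a$, there is $\kappa>0$ with $\beta_n(1-\delta_n^2-2K\delta_n)\ge\kappa$ for all large $n$. Define $E_n$ as in Lemma 4.3 with this $\kappa$.

By (3.1), $x_{n+1}$ is the convex combination of $w_n$, $z_n$ and $0$ with weights $1-\alpha_n-\beta_n$, $\beta_n$ and $\alpha_n$. Apply (2.3), keeping in the subtracted sum only the term for the point $0$. Together with (4.3), this gives, for large $n$,

$$\begin{aligned}
\|x_{n+1}-p\|^2&\le(1-\alpha_n-\beta_n)\|w_n-p\|^2+\beta_n\|z_n-p\|^2+\alpha_n\big(\|p\|^2-\|x_{n+1}\|^2\big)\\
&\le(1-\alpha_n)\|w_n-p\|^2+\alpha_n\big(\|p\|^2-E_n\big).
\end{aligned}$$

Put $d_n=\|x_n-p\|^2$. Since $\|w_n-x_n\|\le\xi_n$, Young's inequality gives

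$$(1-\alpha_n)\|w_n-p\|^2\le(1-\alpha_n)\Big[\Big(1+\frac{\alpha_n}2\Big)d_n+\Big(1+\frac2{\alpha_n}\Big)\xi_n^2\Big]\le\Big(1-\frac{\alpha_n}2\Big)d_n+\frac{2\xi_n^2}{\alpha_n}.$$

Consequently, for large $n$,

$$d_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)d_n+\alpha_n\Big[\|p\|^2-E_n+\frac{2\xi_n^2}{\alpha_n^2}\Big]. \tag{4.4}$$

Let $\varepsilon>0$. By Lemma 4.3 and $\xi_n/\alpha_n\to0$, the square bracket in (4.4) is eventually at most $\varepsilon/2$. Thus, from some index $N$ on,

$$d_{n+1}-\varepsilon\le\Big(1-\frac{\alpha_n}2\Big)(d_n-\varepsilon).$$

Since $\sum_n\alpha_n=\infty$, we have $\prod_{n\ge N}(1-\alpha_n/2)=0$, and so $\limsup_n d_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to p$. $\square$

**Remark 4.5** The same proof allows two relaxations, with the other assumptions unchanged.

(i) Step 1 was used only through $\|w_n-x_n\|\le\xi_n$. Any choice of $w_n$ with this property gives the same conclusion.

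(ii) The condition on $\delta$ can be weakened to $0<\delta<\min\{1,1/(2K)\}$. Put $s=\lambda_n\|Aw_n-Ay_n\|$ and $t=\lambda_n\|c'(w_n)-c'(y_n)\|$, so that $s+t\le\delta_nr_n$ by (3.2). If $s$ and $t$ are kept in the proof of Lemma 4.2, the term $(\delta_n^2+2K\delta_n)r_n^2$ in (4.3) is replaced by

$$s^2+2Ktr_n\le\max\{\delta_n,2K\}(s+t)r_n\le\max\{\delta_n^2,2K\delta_n\}\,r_n^2 .$$

The last coefficient tends to $\max\{\delta^2,2K\delta\}<1$, so $\kappa>0$ can still be chosen.

## 5 Conclusion

We have reproved the strong convergence theorem of Alakoya and Mewomo under its original hypotheses, using only textbook facts about Hilbert spaces. The single estimate (4.2) serves both to decrease the distance to $p$ and to identify weak cluster points. The variance identity retains the term $-\alpha_n\|x_{n+1}\|^2$, which makes a separate boundedness proof unnecessary. Keeping the residual next to this term reduces the remaining asymptotic analysis to Lemma 4.3, after which one scalar recursion gives convergence.
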